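\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Extremes of independent one-dimensional diffusions:\\ a Fisher--Tippett--Gnedenko theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent copies of a real strong Markov process $X_n$ with continuous paths and continuous marginal distributions, and let $M_n$ be their pointwise maximum with standardized margins. Suppose that the bivariate distributions of $M_n$ converge to those of a process which is continuous in probability. We prove that the standardized array is then regularly varying in the space of continuous functions, so that maxima, partial maxima and order statistics all converge. If the limit is max-stable, it is a deterministic time change of the original Brown--Resnick process. Without continuity in probability, the max-stable limits at finitely many times are classified by P\'olya frequency functions. Next, we observe a single process $X$ on shrinking windows around a time $t_0$. For almost every $t_0$, the non-constant limits that are continuous in probability belong, up to a time scale, to a one-parameter family $(\xi_\gamma)_{\gamma\in\R}$, which contains the Brown--Resnick process and Penrose's Bessel minima. Finally, a stationary regular diffusion with atomless law and scale function $S$ is attracted to $\xi_\gamma$ if and only if $S(X(0))$ is in the classical domain of attraction with extreme value index $\gamma$.
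\end{abstract}

\noindent{\bf Key words:} extreme value theory; diffusion; Brown--Resnick process; functional regular variation; total positivity; domain of attraction.\\
{\bf AMS Subject classification. Primary:} 60G70. {\bf Secondary:} 60J60, 60F17.

\section{Introduction}

For maxima of independent real random variables, the theorem of Fisher and Tippett \cite{FT} gives the possible limits, which form a family indexed by one real number $\gamma$. The work of Gnedenko \cite{Gn} and de Haan (see \cite{dHF}) tells which laws are attracted to each of them.

The same two questions can be asked for pointwise maxima of independent processes. Brown and Resnick \cite{BR} treated Brownian motion and the Ornstein--Uhlenbeck process, and discovered the max-stable process that bears their names. Das, Engelke and Hashorva \cite{DEH} found this limit again for maxima of squared Bessel processes. For minima of Bessel processes, Penrose \cite{P91,P92} obtained different limits, which are not max-stable. Gaussian processes were studied by Kabluchko, Schlather and de Haan \cite{KSH} and Kabluchko \cite{Ka}, and Markov processes with jumps by Engelke and Kabluchko \cite{EK}. Both classes produce many other max-stable limits.

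A general framework was given by Dombry and Eyi-Minko \cite{DEM}. They showed that regular variation of a triangular array in the space of continuous functions implies the convergence of the maxima, of the partial maxima and of the order statistics. They verified this hypothesis for log-normal arrays under an entropy condition. For any other class of processes, one still has to decide when the hypothesis holds and which limits it can produce.

The aim of this paper is to do so for the class in which the subject began. By a \emph{diffusion} we mean a real strong Markov process with continuous paths and continuous marginal distribution functions. It need not be time homogeneous, nor solve a stochastic differential equation. Let $X_n$ be a diffusion, $F_{n,t}$ the distribution function of $X_n(t)$, and
\[
V_n(t)=n\big(1-F_{n,t}(X_n(t))\big),\qquad Y_n(t)=e^{-V_n(t)}.
\]
We call $V_n$ the rank process. With independent copies $Y_{in}$ of $Y_n$, we study
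\begin{equation}\label{eq:Mn}
M_n(t)=\max_{1\le i\le n}Y_{in}(t).
\end{equation}
This is the maximum of $n$ copies of $X_n$, with margins made asymptotically uniform. For finite-dimensional distributions this choice loses nothing. If the maxima converge under any increasing normalization to a process with continuous margins, then $M_n$ converges to that process put on uniform margins, because $\sup_{p\in[0,1]}|e^{-n(1-p)}-p^n|\to0$. Accordingly, we call a limit $M$ max-stable when $-1/\log M$ is max-stable with unit Fr\'echet margins.

The following processes will play the part of the extreme value distributions. For $\gamma\in\R$, let $P^\gamma_t$ be the transition kernel on $(0,\infty)$ with generator
\begin{equation}\label{eq:gen}
\frac{d}{dv}\Big(v^{1+\gamma}\frac{d}{dv}\Big),
\end{equation}
with instantaneous reflection at $0$ if $\gamma<0$ and killing at $\infty$ if $\gamma>1$. Let $\{f_i\}$ be a Poisson process of continuous $[0,\infty]$-valued paths whose intensity has finite-dimensional distributions
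$dv_0\,P^\gamma_{t_1-t_0}(v_0,dv_1)\cdots P^\gamma_{t_k-t_{k-1}}(v_{k-1},dv_k)$ on $(0,\infty)^{k+1}$. Its existence follows from Section \ref{sec:stat}. Put
\[
\xi_\gamma(t)=\sup_i e^{-f_i(t)},\qquad t\in\R.
\]
For $\gamma=1$ the particles are geometric Brownian motions, and
\[
-1/\log\xi_1(t)=\sup_i\Gamma_i^{-1}e^{\sqrt2B_i(t)-|t|}
\]
is the original Brown--Resnick process. Here $\{\Gamma_i\}$ is a unit Poisson process on $(0,\infty)$ and the $B_i$ are independent Brownian motions. For $\gamma\ne1$ the particles move, up to a time scale, like the $\delta$-th power of a Bessel process of dimension $\delta=2/(1-\gamma)$. Positive dimensions give processes of Penrose's type. When $\gamma>1$ the dimension is negative, and particles enter from infinity and return there.

Our results are the following.
\begin{itemize}
\item If the bivariate distributions of $M_n$ converge to those of a process $M$ which is continuous in probability, then the hypothesis of \cite{DEM} holds for $Y_n$. No tightness condition is needed (Theorem \ref{th:conv}).
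\item If this $M$ is max-stable, it is a deterministic time change of $\xi_1$ (Theorem \ref{th:BR}). We also find all max-stable limits at finitely many times, with no continuity assumption on the limit (Theorem \ref{th:PF}).
\item Let $X_n(t)=X(t_0+c_nt)$ for a single diffusion $X$, with $c_n\to0$. For almost every $t_0$, a non-constant limit which is continuous in probability has the form $\xi_\gamma(\kappa\,\cdot)$ (Theorem \ref{th:FT}).
\item A stationary regular diffusion $X$ with scale function $S$ is attracted to $\xi_\gamma$ if and only if the random variable $S(X(0))$ is in the classical domain of attraction with index $\gamma$ (Theorem \ref{th:Gn}). Theorem \ref{th:stat} gives a corresponding criterion for stationary triangular arrays.
\end{itemize}
The last two criteria require stationarity. For non-stationary diffusions we do not give a criterion in terms of the coefficients.

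Our approach rests on the observation of Karlin and McGregor \cite{KM} that two copies of a diffusion may exchange their futures when they meet. For ranks it yields a maximal inequality involving only two times (Lemma \ref{lem:max}), which takes the place of entropy bounds. Several other ideas have precedents. Lowther \cite{Lo} used the meeting of independent copies to study limits of one-dimensional diffusions under a Lipschitz condition on the drift. Boubel and Juillet \cite{BJ} used monotone kernels to preserve the Markov property in a limit. That convergence of scale and speed implies convergence of diffusions goes back to Stone \cite{St}, and the link between self-similarity and Bessel processes to Lamperti \cite{La}. The passage to almost every time follows the method of Preiss \cite{Pr} and Falconer \cite{Fa} for tangent measures and tangent processes.

Section \ref{sec:prel} contains the consequences of path switching. Functional convergence is proved in Section \ref{sec:conv}. Max-stable limits and stationary limits are described in Sections \ref{sec:ms} and \ref{sec:stat}. Section \ref{sec:one} treats a single diffusion and ends with examples.

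\section{Preliminaries on diffusions and ranks}\label{sec:prel}

\subsection{Two-point functions}

Time runs over an interval $T$. The strong Markov property means that there is a Borel family of laws $\PP_{t,x}$ such that, for each $T$-valued stopping time $\tau$ of the natural filtration, $X(\tau\vee\cdot)$ has conditional law $\PP_{\tau,X(\tau)}$ given $\mathcal F_\tau$.

The map $(t,x)\mapsto F_{n,t}(x)$ is continuous, so $V_n$ has continuous paths. It is Markov, since $V_n(t)$ determines $X_n(t)$ almost surely. Let $\mu_n=n\PP[V_n\in\cdot\,]$, and write $f$ for a generic path. Under $\mu_n$, each $f(t)$ is distributed according to Lebesgue measure on $[0,n]$. Whenever levels $a,b,\dots$ are fixed, $n$ is taken larger than all of them. Define
\begin{align*}
\Psi_n(s,t;a,b)&=\mu_n[f(s)\le a,\ f(t)\le b],\\
\eta_n(s,t;a)&=a-\Psi_n(s,t;a,a)=\mu_n[f(s)\le a<f(t)]=\mu_n[f(t)\le a<f(s)].
\end{align*}
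The function $\Psi_n$ is $1$-Lipschitz in each level, and $\eta_n(\cdot,\cdot\,;a)$ is a pseudometric on $T$. Since
\begin{equation}\label{eq:biv}
\PP[M_n(s)<e^{-a},\ M_n(t)<e^{-b}]=\Big(1-\frac{a+b-\Psi_n(s,t;a,b)}{n}\Big)^n,
\end{equation}
the bivariate distributions of $M_n$ converge if and only if $\Psi_n$ converges pointwise. We then write $\Psi$ and $\eta$ for the limits of $\Psi_n$ and $\eta_n$.

For fixed $s<t$ we also regard $\Psi_n$ and $\Psi$ as measures on $(0,\infty)^2$. Their marginals are dominated by Lebesgue measure. They can therefore be written $dx\,P^n_{s,t}(x,dy)$ and $dx\,P_{s,t}(x,dy)$, with sub-Markov kernels that are contractions of $L^1(0,\infty)$. The notation $P^n_{s,t}\to P_{s,t}$ means pointwise convergence of $\Psi_n(s,t;\cdot,\cdot)$. This convergence is metrizable.

\subsection{Switching of paths}

Two paths \emph{cross} on $[s,t]$ if their difference takes there a positive and a negative value. For sets, $A<B$ means that every point of $A$ is smaller than every point of $B$. The first lemma is the argument of \cite{KM}.

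\begin{lem}\label{lem:sw}
Consider finitely many independent copies of a diffusion and a stopping time $\sigma$ of their joint filtration. Exchanging two copies after $\sigma$, on an event of $\mathcal F_\sigma$ on which they agree at time $\sigma$, preserves the joint law. Consequently, for $s<t$:
\begin{enumerate}[i)]
\item the $\mu_n\otimes\mu_n$-measure of the pairs $(f,g)$ which cross on $[s,t]$ and satisfy $(f(s),f(t))\in A\times B$, $(g(s),g(t))\in C\times D$ is at most $\Psi_n(A\times D)\,\Psi_n(C\times B)$;
\item $\det[\Psi_n(A_i\times B_j)]_{i,j\le k}\ge0$ for intervals $A_1<\dots<A_k$ and $B_1<\dots<B_k$;
\item $\Psi_n(s,t;a,b)$ is concave in $a$ and in $b$.
\end{enumerate}
\end{lem}

\begin{proof}
If all paths but one are frozen, $\sigma$ is a stopping time of the remaining one. Apply the strong Markov property to each copy in turn. Given the pasts, the futures are then independent, and the law of each depends only on $\sigma$ and on the position at $\sigma$. This proves the first claim.

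If two rank paths cross, the underlying diffusions meet. An exchange at their first meeting after $s$ gives i). For ii), expand the determinant as a signed sum of probabilities for $k$ independent copies. If some copies meet during $[s,t]$, exchange the first pair to do so, breaking ties lexicographically. This involution preserves the law and reverses the sign. If no copies meet, only the identity permutation contributes.

Finally take $k=2$, $B_1=[0,b]$ and $B_2=(b,n]$. Adding the first column to the second gives $\Psi_n(A_1\times B_1)/|A_1|\ge\Psi_n(A_2\times B_1)/|A_2|$, which is concavity in $a$. Exchange rows and columns for $b$.
\end{proof}

\begin{lem}\label{lem:max}
Let $s<t$, $\eta_n=\eta_n(s,t;a)$ and $r>\eta_n$. Each of the quantities
\[
\mu_n\Big[f(s)\vee f(t)\le a,\ \sup_{[s,t]}f\ge a+r\Big],\qquad
\mu_n\Big[f(s)\wedge f(t)> a,\ \inf_{[s,t]}f\le a-r\Big]
\]
is at most $\eta_n^2/(r-\eta_n)$.
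\end{lem}

\begin{proof}
Let $L=\{f(s)\vee f(t)\le a\}$ and $H=\{f(s)\wedge f(t)>a\}$. Then $\mu_n(L)=a-\eta_n$ and $\mu_n(H^c)=a+\eta_n$. By Lemma \ref{lem:sw} i), the crossing pairs in $L\times H$ have measure at most $\eta_n^2$.

Suppose that $f\in L$ and $f(u)\ge a+r$ for some $u\in[s,t]$; in particular $a+r\le n$. Then $f$ crosses every $g\in H$ with $g(u)<a+r$. These $g$ have measure at least $a+r-\mu_n(H^c)=r-\eta_n$. Similarly, if $g\in H$ and $g(u)\le a-r$, then $g$ crosses every $f\in L$ with $f(u)>a-r$. These $f$ have measure at least $\mu_n(L)-(a-r)=r-\eta_n$. Fubini's theorem gives both bounds.
\end{proof}

The Markov property is usually lost in weak limits. Here it survives.

\begin{prop}\label{prop:markov}
Let $t_0<\dots<t_k$ and suppose that $P^n_{t_{j-1},t_j}\to P_j$ for $1\le j\le k$. Then
\begin{equation}\label{eq:markov}
\mu_n[f(t_j)\le a_j,\ 0\le j\le k]\to\int_0^{a_0}dx_0\int_0^{a_1}P_1(x_0,dx_1)\cdots\int_0^{a_k}P_k(x_{k-1},dx_k),
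\end{equation}
and $P^n_{t_0,t_k}\to P_1\cdots P_k$. The vector $(M_n(t_0),\dots,M_n(t_k))$ converges to a law determined by $P_1,\dots,P_k$.
\end{prop}

\begin{proof}
Write $P_j^n=P^n_{t_{j-1},t_j}$. The function $P^n_j\one_{[0,b]}$ is the derivative of the concave function $\Psi_n(t_{j-1},t_j;\cdot,b)$. It therefore converges almost everywhere, and boundedly, to $P_j\one_{[0,b]}$. Step functions are dense in $L^1$, so the contractions $\varphi\mapsto\one_{[0,a]}P^n_j\varphi$ converge strongly in $L^1$. So do their products, which proves \eqref{eq:markov}.

Let $k=2$ and $a=a_0\vee a_2$. Since $\eta_n\le a$, Lemma \ref{lem:max} gives, for $a_1>2a$,
\[
\mu_n[f(t_0)\le a_0,\ f(t_1)>a_1,\ f(t_2)\le a_2]\le a^2/(a_1-2a).
\]
We may thus let $a_1\to\infty$ in \eqref{eq:markov}, and obtain $P^n_{t_0,t_2}\to P_1P_2$. General $k$ follows by induction. Hence \eqref{eq:markov} applies to every subset of the times. By inclusion--exclusion, $\mu_n[f(t_j)\le a_j\text{ for some }j]$ converges, and the last claim follows as in \eqref{eq:biv}.
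\end{proof}

\section{Extremes of independent diffusions}\label{sec:conv}

In this section $T$ is compact, say $T=[0,1]$. Let $\mathbb C^+$ be the space of nonnegative continuous functions on $T$. The array $(Y_n)$ is \emph{regularly varying} if there is a measure $\nu$ on $\mathbb C^+\setminus\{0\}$, finite outside each neighbourhood of $0$, such that $n\E\Phi(Y_n)\to\int\Phi\,d\nu$ for all bounded continuous $\Phi$ vanishing near $0$. As $Y_n\le1$, this is the hypothesis of \cite{DEM}.

Under this hypothesis, let $\{(y_i,u_i)\}$ be a Poisson process with intensity $\nu(dy)\,du$, $u\ge0$. Theorems 3.1, 3.2 and 5.1 of \cite{DEM} state that $M_n$ converges weakly in $\mathbb C^+$ to $\sup_{u_i\le1}y_i$, that the partial maxima $u\mapsto\max_{i\le[nu]}Y_{in}$ converge in the Skorokhod space to the superextremal process $u\mapsto\sup_{u_i\le u}y_i$, and that the $r$ largest values converge jointly in the same sense.

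\begin{theo}\label{th:conv}
For an arbitrary sequence of diffusions $X_n$, the following are equivalent:
\begin{enumerate}[i)]
\item the bivariate distributions of $M_n$ converge to those of a process which is continuous in probability;
\item $\Psi_n$ converges pointwise, and $\eta(s,t;a)\to0$ as $t\to s$, for all $s$ and $a$;
\item $(Y_n)$ is regularly varying;
\item $M_n$ converges weakly in $\mathbb C^+$.
\end{enumerate}
In this case the partial maxima and the order statistics converge as described above. Moreover $\Psi_n\to\Psi$ locally uniformly in all variables, $\Psi$ is continuous, and $\nu$ is determined by $\Psi$ through \eqref{eq:markov}.
\end{theo}

We need one lemma. For $0<a<b$, say that $f$ \emph{traverses} $(a,b)$ during a closed interval $J$ if $\inf_Jf\le a$ and $\sup_Jf\ge b$. Let $N_\delta^{a,b}(f)$ be the largest number of intervals of length at most $\delta$, with disjoint interiors, during each of which $f$ traverses $(a,b)$.

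\begin{lem}\label{lem:tight}
Under condition ii), for all $0<a<b$,
\[
\sup_n\mu_n\big[\inf_Tf\le a\big]<\infty\qquad\text{and}\qquad
\lim_{\delta\to0}\limsup_{n\to\infty}\int N^{a,b}_\delta\,d\mu_n=0.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:tight}]
\emph{Deterministic intervals.} Let $w_n(\delta;a,b)$ be the supremum, over intervals $J$ of length at most $\delta$, of the $\mu_n$-measure of the paths traversing $(a,b)$ during $J$. Put $m=(a+b)/2$ and $r=(b-a)/2$. If $\eta_n=\eta_n(s,t;m)\le r/2$, Lemma \ref{lem:max} bounds the measure of the paths traversing during $[s,t]$ by
\[
2\eta_n+2\eta_n^2/(r-\eta_n)\le4\eta_n.
\]
By ii) and the triangle inequality, $\eta(\cdot,\cdot\,;m)$ is continuous on $T^2$, hence uniformly small near the diagonal. Each $J$ lies in one of the finitely many intervals $[k\delta,(k+2)\delta]\cap T$. Therefore
\begin{equation}\label{eq:w}
\lim_{\delta\to0}\limsup_{n\to\infty}w_n(\delta;a,b)=0.
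\end{equation}
A path with $\inf_Jf\le a$ either starts $J$ below $b$ or traverses $(a,b)$ during $J$. Covering $T$ by finitely many short intervals proves the first claim.

\emph{Stopping times.} Let $0<x<y$ and $z=(x+y)/2$. Let $\tau$ be a stopping time of $X_n$, and $E\in\mathcal F_\tau$ an event on which $\tau\le1$ and $V_n(\tau)=x$. We claim that
\begin{equation}\label{eq:stop}
(z-x)\,\PP\big[E,\ V_n\text{ visits $y$ during }[\tau,\tau+\delta]\cap T\big]\le w_n(\delta;z,y)\,\PP[E].
\end{equation}
Take an independent copy $X_n'$ with rank process $V_n'$. Given $X_n$, the event $E'=\{x<V_n'(\tau)\le z\}$ has probability $(z-x)/n$. Exchange the two diffusions at their first meeting after $\tau$, if there is one. This changes neither the joint law, nor $\tau$, nor the occurrence of $E$. On $E\cap E'$, the new second rank path is at most $z$ at time $\tau$, and is at least $V_n$ from then on. If $V_n$ visits $y$ by time $\tau+\delta$, the new path thus traverses $(z,y)$ during $[\tau,\tau+\delta]\cap T$. By independence of the two new paths, this happens together with $E$ with probability at most $\PP[E]\,w_n(\delta;z,y)/n$. This proves \eqref{eq:stop}. The case $y<x$ is symmetric.

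\emph{Counting.} Let $\tau_0$ be the first visit of $V_n$ to $\{a,m,b\}$. Let $\tau_{i+1}$ be the first visit after $\tau_i$ to one of these levels other than $V_n(\tau_i)$, with $\inf\emptyset=\infty$. By \eqref{eq:w} and \eqref{eq:stop}, on $\{\tau_i<\infty\}$,
\[
\PP[\tau_{i+1}\le\tau_i+\delta\mid\mathcal F_{\tau_i}]\le\varepsilon_n(\delta),\qquad\text{where }\lim_{\delta\to0}\limsup_n\varepsilon_n(\delta)=0.
\]
Choose $\delta_0$ with $\varepsilon_n(\delta_0)\le1/2$ for large $n$, and put $q=(1+e^{-\delta_0})/2<1$. Then $\E e^{-\tau_{i+1}}\le q\,\E e^{-\tau_i}$, so that for large $n$
\[
\sum_{i\ge0}n\PP[\tau_i<\infty]\le\frac{e}{1-q}\,\mu_n\big[\inf_Tf\le b\big]\le K,
\]
with $K$ independent of $n$ and $\delta$. An interval of traversal contains some $\tau_i$ in its interior and also contains $\tau_{i+1}$. Hence $\int N_\delta^{a,b}d\mu_n\le K\varepsilon_n(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
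The implication iii)$\Rightarrow$iv) is Theorem 3.1 of \cite{DEM}, and iv)$\Rightarrow$i) is clear. Under i), formula \eqref{eq:biv} shows that the limit $M$ satisfies
\begin{equation}\label{eq:flux}
\PP[M(s)<e^{-a}\le M(t)]=e^{-a}\big(1-e^{-\eta(s,t;a)}\big).
\end{equation}
Since $M$ has uniform margins, ii) follows.

Assume ii). Let $k\ge3$. If $e^{-f}$ oscillates by at least $3/k$ on an interval, then $f$ traverses there one of the bands $(\log\frac{k}{j+1},\log\frac kj)$, $1\le j\le k-2$. Denoting the modulus of continuity by $\omega$, we get from Lemma \ref{lem:tight}, for every $\varepsilon>0$,
\[
\sup_n n\PP[\|Y_n\|\ge\varepsilon]<\infty,\qquad
\lim_{\delta\to0}\limsup_n n\PP[\omega_{Y_n}(\delta)\ge\varepsilon]=0.
\]
Also $\|Y_n\|\le1$. By the theorems of Arzel\`a--Ascoli and Prokhorov, the measures $n\PP[Y_n\in\cdot\,]$ are relatively compact for the convergence above; see \cite{HL}.

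Let $\nu$ be a limit point. Under $\nu$, the finite values of $-\log y(t)$ are distributed according to Lebesgue measure. The sets $\{y(t_j)\ge e^{-a_j},\ 0\le j\le k\}$ are therefore continuity sets, and their measures are given by \eqref{eq:markov}. They form a generating $\pi$-system, and countably many of them cover $\mathbb C^+\setminus\{0\}$. So $\nu$ is unique, and iii) holds.

Finally, for $|s-s'|\le\delta$ and $r>0$,
\[
|\Psi_n(s,t;a,b)-\Psi_n(s',t;a,b)|\le\eta_n(s,s';a)\le r+w_n(\delta;a,a+r).
\]
With \eqref{eq:w} and the Lipschitz property in the levels, this gives the local uniform convergence and the continuity of $\Psi$.
\end{proof}

From now on, a \emph{limit process} is a continuous process obtained as in Theorem \ref{th:conv} on each compact subinterval of its time set. By Proposition \ref{prop:markov}, its kernels satisfy $P_{s,t}P_{t,u}=P_{s,u}$.

\section{Max-stable limits}\label{sec:ms}

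\begin{theo}\label{th:BR}
The max-stable limit processes are exactly the processes $\xi_1(\vartheta(t))$, where $\vartheta$ is deterministic, continuous and nondecreasing.
\end{theo}

We deduce this from a description of the limits at finitely many times. Let $\mathcal Z$ consist of the constant $\infty$ and of the random variables
\begin{equation}\label{eq:Z}
Z=e^{\sigma N+\sigma^2/2}\prod_{m\ge1}\frac{e^{\theta_mE_m}}{1+\theta_m},\qquad\sigma\ge0,\quad\theta_m>-1,\quad\sum_m\theta_m^2<\infty,
\end{equation}
where $N$ is standard normal, the $E_m$ are standard exponential, and all are independent. The constants are chosen so that $\E[1/Z]=1$. Write $P_Z(x,\cdot)$ for the law of $xZ$ restricted to $(0,\infty)$; thus $P_\infty=0$.

\begin{theo}\label{th:PF}
Fix $t_0<\dots<t_k$. The max-stable laws which are limits of $(M_n(t_0),\dots,M_n(t_k))$ for some sequence of diffusions are exactly the laws of Proposition \ref{prop:markov} with $P_j=P_{Z_j}$ and $Z_j\in\mathcal Z$.
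\end{theo}

For $k=1$ and $Z$ as in \eqref{eq:Z}, the law on unit Fr\'echet margins has distribution function $\exp(-\E\max(1/x,1/(Zy)))$. The Gaussian factor gives the H\"usler--Reiss law. The logarithm of a gamma variable is a constant plus a series of centred exponential variables, so the bivariate logistic, negative logistic and Dirichlet laws also occur. By Theorem \ref{th:BR}, these are ruled out once the limit is continuous in probability.

We use the following theorem of Schoenberg \cite{Sc}. A kernel is totally positive if all its minors, taken at increasing arguments, are nonnegative. If $p$ is a probability density and $p(y-x)$ is totally positive, that is, if $p$ is a P\'olya frequency function, then $p$ is the density of $c+\sigma N+\sum_m\theta_m(E_m-1)$ for some real $c,\sigma,\theta_m$ with $\sum\theta_m^2<\infty$.

\begin{proof}[Proof of Theorem \ref{th:PF}]
\emph{Necessity.} Fix two consecutive times. By max-stability and \eqref{eq:biv}, the measure $\Psi$ is homogeneous of degree one. Hence its kernel is $P_Z$ for some $Z$ with values in $(0,\infty]$. The marginals of $\Psi$ are Lebesgue measure multiplied by $\PP[Z<\infty]$ and by $\E[1/Z]$.

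We first show that either $\Psi=0$ or both constants equal one. Suppose that $\PP[Z=\infty]>0$. Apply Lemma \ref{lem:sw} ii) to bounded intervals $A_1<A_2$, with $B_1=[1,2]$ and $B_2=(R,\infty)$. As $n\to\infty$ and then $R\to\infty$, we have $\Psi_n(A_i\times B_2)\to|A_i|\,\PP[Z=\infty]$. Therefore
\[
\frac{\Psi(A_2\times B_1)}{|A_2|}\le\frac1{|A_1|}\int_{A_1}\PP[xZ\in B_1]\,dx.
\]
With $A_1=(0,\varepsilon)$, the right side tends to $0$ as $\varepsilon\to0$. Since $A_2$ is arbitrary, $Z=\infty$ almost surely. The same argument applied to the transpose of $\Psi$ shows that $\E[1/Z]<1$ forces $\Psi=0$.

Suppose now that $Z<\infty$ and $\E[1/Z]=1$, and let $\zeta$ be the law of $\log Z$. In logarithmic coordinates $\Psi$ is $e^xdx\,\zeta(dy-x)$. By Lemma \ref{lem:sw} ii), its minors on bounded intervals are nonnegative. Let $\phi$ be the standard normal density. The kernels $e^{-x}\phi(x-x')$ and $\phi(y'-y)$ are totally positive. The Cauchy--Binet formula, applied to Riemann sums, shows that so is
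\[
\iint e^{-x}\phi(x-x')\,\phi(y'-y)\,e^xdx\,\zeta(dy-x)=(\phi*\zeta*\phi)(y'-x').
\]
By Schoenberg's theorem, the characteristic function of $\zeta$ is
\[
e^{icu-(\sigma_0^2-2)u^2/2}\prod_m\frac{e^{-i\theta_mu}}{1-i\theta_mu}.
\]
The product has modulus $e^{-o(u^2)}$ as $u\to\infty$, so $\sigma_0^2\ge2$. The condition $\E[1/Z]=1$ forces $\theta_m>-1$ and determines $c$. This is \eqref{eq:Z}.

\emph{Sufficiency.} Let $\mathcal P$ be the set of limits of the kernels, between two times, of diffusions with uniform marginals on $[0,n]$. Such a diffusion is the rank process of its negative. The set $\mathcal P$ is closed, by a diagonal argument. It is stable under products, by Proposition \ref{prop:markov}, since two diffusions can be run one after the other. For the same reason it suffices to show that $P_Z\in\mathcal P$ for $Z\in\mathcal Z$. The resulting laws are max-stable because \eqref{eq:markov} is then homogeneous.

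The Gaussian factor in \eqref{eq:Z} is obtained from the ranks of the Ornstein--Uhlenbeck process \cite{BR}. For a compact interval $I$, let $A_I$ be the kernel which redistributes the points of $I$ uniformly on $I$ and leaves the others in place. Running reflected Brownian motion on $I$ for a long time, with no motion outside $I$, shows that $A_I\in\mathcal P$. Letting $I$ increase to $[0,\infty)$ gives $P_\infty\in\mathcal P$.

Let $\theta>-1$, $\theta\neq0$, and $r=(1+\theta)^{1/l}$ with $l$ a large integer. Let $I_j$ be the interval with endpoints $r^j$ and $r^{j+l}$. Apply $A_{I_j}$ successively for $j=-l^2,\dots,l^2$. A particle at $x$ is first moved when $r^j$ is within a factor $r^{\pm1}$ of $x/(1+\theta)$. At each step from then on, it falls between $r^j$ and $r^{j+1}$ with probability $(r-1)/\theta$, and then never moves again. Otherwise it lies in $I_{j+1}$. The number of steps is thus geometric, and its product with $\log r$ converges in law to $\theta E_1$ as $l\to\infty$. The final position converges in law to $xe^{\theta E_1}/(1+\theta)$. So each factor of \eqref{eq:Z} gives a kernel in $\mathcal P$. Products and limits complete the proof.
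\end{proof}

\begin{proof}[Proof of Theorem \ref{th:BR}]
We may work on a compact interval. By Theorem \ref{th:PF}, $P_{s,t}=P_{Z_{s,t}}$ with $Z_{s,t}\in\mathcal Z$. For any partition of $[s,t]$, the variable $Z_{s,t}$ is distributed as the product of independent copies of the variables attached to the subintervals. Now $\eta(s,t;1)=\E(1-1/Z_{s,t})^+$ tends to $0$ uniformly as $t-s\to0$. So $Z_{s,t}$ is finite on short intervals, and then on all intervals. Moreover $\E|1-1/Z_{s,t}|=2\eta(s,t;1)$, so $Z_{s,t}\to1$ in probability, uniformly as $t-s\to0$.

Let $\theta^*(s,t)=\sup_m|\theta_m|$ in the representation \eqref{eq:Z} of $Z_{s,t}$. Since $|\E e^{i\log Z_{s,t}}|\le(1+\theta^*(s,t)^2)^{-1/2}$, this number tends to $0$ uniformly as $t-s\to0$. On the other hand,
\[
1/\theta^*(s,t)=\sup\{z:\ \E e^{z|\log Z_{s,t}|}<\infty\}.
\]
So $\theta^*(s,t)$ is at most the largest of its values on the intervals of a partition. Hence $\theta^*\equiv0$, and $\log Z_{s,t}$ is Gaussian. Its variance is additive and continuous, so it can be written $2(\vartheta(t)-\vartheta(s))$. These are the kernels of $\xi_1(\vartheta(\cdot))$, and the kernels determine the limit.

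Conversely, take $X_n(t)=X(\vartheta(t)/(2\log n))$, where $X$ is the Ornstein--Uhlenbeck process with covariance $e^{-|t|}$.
\end{proof}

\section{Stationary limits}\label{sec:stat}

Let $M$ be a stationary limit process on $\R$. The diffusions $X_n$ are not assumed to be stationary. The kernels $P_t=P_{0,t}$ form a semigroup. For $\lambda>0$ put
\[
g_t(x,y)=x\wedge y-\Psi(0,t;x,y),\qquad G_\lambda(x,y)=\lambda\int_0^\infty e^{-\lambda t}g_t(x,y)\,dt.
\]
Both functions are $1$-Lipschitz in each variable and lie between $0$ and $x\wedge y$. We call $M$ \emph{irreducible} if for every $y\in(0,1)$ there is a $t$ with $\PP[M(0)<y<M(t)]>0$. By \eqref{eq:flux}, this means that $G_\lambda(a,a)>0$ for all $a,\lambda>0$.

The limits will be described by the equation
\begin{equation}\label{eq:E}
-\partial_x^2G_\lambda(x,a)+\lambda G_\lambda(x,a)\,\rho(dx)=\delta_a(dx),\qquad a,\lambda>0,
\end{equation}
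in the sense of distributions, where $\rho$ is a Radon measure on $(0,\infty)$. This is the equation of a Krein string, and its use here is a form of Siegmund's duality \cite{Si}.

A \emph{stationary regular diffusion} is a time-homogeneous regular diffusion on an interval, in the sense of It\^o and McKean \cite{IM}, run under an atomless stationary law. Its speed measure is a multiple of that law. If $X_n$ is of this kind, then $V_n$ has generator $\frac d{dv}\frac d{d\rho_n}$ for a unique scale measure $\rho_n$ on $(0,n)$.

\begin{theo}\label{th:stat}
Equation \eqref{eq:E} defines a bijection $\rho\mapsto\xi^\rho$ from the Radon measures on $(0,\infty)$ with full support onto the laws of stationary irreducible limit processes. If the $X_n$ are stationary regular diffusions, then $M_n$ converges weakly to $\xi^\rho$ on compact intervals if and only if $\rho_n\to\rho$ vaguely on $(0,\infty)$.
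\end{theo}

\begin{lem}\label{lem:ode}
\begin{enumerate}[i)]
\item For given $\rho$, $\lambda$ and $a$, equation \eqref{eq:E} has at most one continuous solution on $(0,\infty)$ with $0\le G_\lambda(x,a)\le x\wedge a$.
\item Consider a regular diffusion with endpoints $0$ and $L\le\infty$ and generator $\frac d{dv}\frac d{d\rho}$, instantaneously reflected at $0$ if $\rho$ is finite near $0$, and possibly killed at $L$. The function $G_\lambda$ built from its kernels solves \eqref{eq:E} on $(0,L)$ and satisfies the bounds in i).
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:ode}]
i) The difference $D$ of two solutions satisfies $D''=\lambda D\rho$. So $|D|$ is convex on each interval where it is positive, and hence convex on $(0,\infty)$. It is bounded and vanishes at $0$, so $D=0$.

ii) The bounds hold because the kernels are sub-Markov and symmetric with respect to Lebesgue measure. Let $u=\lambda\int_0^\infty e^{-\lambda t}P_t\one_{[0,a]}\,dt$, so that $G_\lambda(x,a)=\int_0^x(\one_{[0,a]}-u)$. The resolvent equation \cite[Chapter 4]{IM} reads $\frac d{dv}\frac{du}{d\rho}=\lambda(u-\one_{[0,a]})$. Hence $du/d\rho=C-\lambda G_\lambda(\cdot,a)$ for a constant $C$. If $\rho$ is finite near $0$, the reflecting condition gives $C=0$. Otherwise $C=0$ because $u$ is bounded. Thus $-du=\lambda G_\lambda(\cdot,a)\rho$, which is \eqref{eq:E}.
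\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
\emph{Step 1: a stationary irreducible limit solves \eqref{eq:E}.} Define
\[
\alpha_{\lambda,a}=-\partial_x^2\big(x\wedge a-G_\lambda(x,a)\big),\qquad
\beta_c=-\partial_y^2\big(c\wedge y-G_1(c,y)\big).
\]
As $\Psi$ is concave, nondecreasing and $1$-Lipschitz in each level, these are nonnegative measures on $(0,\infty)$ of mass at most one. Equation \eqref{eq:E} says that $\alpha_{\lambda,a}=\lambda G_\lambda(\cdot,a)\rho$.

The function $h(x)=x\wedge a-G_\lambda(x,a)$ has derivative $u=\lambda\int_0^\infty e^{-\lambda r}P_r\one_{[0,a]}\,dr$. This derivative is nonincreasing and integrable, so $u=\int\one_{[0,y]}\,\alpha_{\lambda,a}(dy)$ almost everywhere. The semigroup property gives
\begin{align*}
\int g_t(x,y)\,\alpha_{\lambda,a}(dy)&=\int_0^x(u-P_tu)\\
&=(1-e^{\lambda t})h(x)+\lambda e^{\lambda t}\int_0^te^{-\lambda r}\big(x\wedge a-g_r(x,a)\big)\,dr.
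\end{align*}
We have $g_r(x,a)\le\eta(0,r;a)$ for all $x$. Dividing by $t$, and arguing in the same way with the adjoint semigroup, we find that as $t\to0$,
\begin{equation}\label{eq:marg}
\frac1t\int g_t(x,y)\,\alpha_{\lambda,a}(dy)\to\lambda G_\lambda(x,a),\qquad
\frac1t\int g_t(x,y)\,\beta_c(dx)\to G_1(c,y),
\end{equation}
uniformly in $x$ and in $y$ respectively. In particular the measures
\[
\Lambda_t(dx,dy)=t^{-1}g_t(x,y)\,\beta_c(dx)\,\alpha_{\lambda,a}(dy)
\]
have bounded mass as $t\to0$.

We show that they concentrate on the diagonal. Let $0<a'<b'$. By stationarity of the limit, $g_t(a',b')=\lim_n\mu_n[f(kt)\le a',\ f((k+1)t)>b']$ for every $k$, and similarly for $g_t(b',a')$. Summing over $k$ gives
\[
[1/t]\big(g_t(a',b')+g_t(b',a')\big)\le\limsup_n\int N_t^{a',b'}d\mu_n.
\]
By Lemma \ref{lem:tight} and monotonicity, $g_t(x,y)=o(t)$ uniformly on $\{x\wedge y\le a',\ x\vee y\ge b'\}$. If $\varphi$ is continuous with compact support in $(0,\infty)$ and $\varepsilon>0$, finitely many such sets cover $\{|\varphi(x)-\varphi(y)|>\varepsilon\}$. Hence $\iint(\varphi(x)-\varphi(y))\,d\Lambda_t\to0$. With \eqref{eq:marg}, this yields
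\begin{equation}\label{eq:cross}
\lambda G_\lambda(x,a)\,\beta_c(dx)=G_1(c,x)\,\alpha_{\lambda,a}(dx).
\end{equation}

By irreducibility, the open set $O_c=\{x:G_1(c,x)>0\}$ contains $c$. Define $\rho=\beta_c/G_1(c,\cdot)$ on $O_c$. These definitions are consistent: near a point $a\in O_c$, equation \eqref{eq:cross} identifies this measure with $\alpha_{1,a}/G_1(\cdot,a)$, which does not depend on $c$. So $\rho$ is a Radon measure, and \eqref{eq:cross} becomes \eqref{eq:E}. No other measure satisfies \eqref{eq:E}, since $G_1(a,a)>0$ for all $a$.

If $\rho$ vanished on some $(a-r,a+r)\subset(0,\infty)$, then \eqref{eq:E} and $G_\lambda\ge0$ would give $G_\lambda(a,a)\ge r/2$ for all $\lambda$. But $G_\lambda(a,a)\to0$ as $\lambda\to\infty$, by continuity of $\eta$. Hence $\rho$ has full support. Lemma \ref{lem:ode} i) shows that $\rho$ determines all the $G_\lambda$, hence $\Psi$, hence the law of $M$.

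\emph{Step 2: vague convergence is sufficient.} Let the $X_n$ be stationary regular diffusions with $\rho_n\to\rho$, where $\rho$ has full support. By Lemma \ref{lem:ode} ii), the corresponding functions $G^n_\lambda(\cdot,a)$ solve \eqref{eq:E} with $\rho_n$. They are $1$-Lipschitz and lie between $0$ and $x\wedge a$. Any locally uniform limit point solves \eqref{eq:E} with $\rho$. By uniqueness, $G_\lambda^n$ converges to a function $G_\lambda$.

We have $\lambda\int G_\lambda(x,a)\,\rho(dx)\le1$, as this holds for each $n$. Also $G_\lambda(x,a)\ge G_\lambda(a,a)-|x-a|$. Since $\rho$ charges every neighbourhood of $a$, it follows that $G_\lambda(a,a)\to0$ as $\lambda\to\infty$.

Stationarity and the triangle inequality give $\eta_n(0,t;a)\le\eta_n(0,r;a)+\eta_n(0,r+t;a)$. Integrating against $\lambda e^{-\lambda r}dr$, we get
\[
\eta_n(0,t;a)\le(1+e^{\lambda t})\,G_\lambda^n(a,a).
\]
The functions $\Psi_n(0,\cdot\,;a,b)$ are thus asymptotically equicontinuous. They are bounded and their Laplace transforms converge, so they converge to a continuous limit. Condition ii) of Theorem \ref{th:conv} holds, and $M_n$ converges to a stationary limit process satisfying \eqref{eq:E}.

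This limit is irreducible. Indeed, if $G_\lambda(a,a)=0$, then \eqref{eq:E} makes the derivative of $G_\lambda(\cdot,a)$ jump by $-1$ at a minimum, which is impossible.

Every Radon measure is a vague limit of measures $\rho_n$ with smooth positive densities on $[0,n]$, and each such $\rho_n$ defines a stationary reflected diffusion. Together with Step 1, this proves the bijection.

\emph{Step 3: vague convergence is necessary.} If $M_n$ converges to $\xi^\rho$, then $G^n_1(\cdot,a)\to G_1(\cdot,a)$ locally uniformly. By \eqref{eq:E}, the nonnegative measures $G^n_1(\cdot,a)\rho_n$ converge to $G_1(\cdot,a)\rho$ as distributions, hence vaguely. Since $G_1(a,a)>0$, we get $\rho_n\to\rho$ in a neighbourhood of each point $a$.
\end{proof}

By Lemma \ref{lem:ode}, the kernels associated with $\rho(dv)=v^{-1-\gamma}dv$ are those of the generator \eqref{eq:gen}. Thus, for $\kappa>0$,
\begin{equation}\label{eq:xi}
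\xi_\gamma(\kappa\,\cdot)\overset{d}{=}\xi^\rho\qquad\text{with}\qquad\rho(dv)=\kappa^{-1}v^{-1-\gamma}\,dv.
\end{equation}
In particular, different pairs $(\gamma,\kappa)$ give different laws.

\section{The case of a single diffusion}\label{sec:one}

We now take $X_n(t)=X(t_0+c_nt)$, $t\in\R$, where $X$ is a fixed diffusion and $c_n>0$. A limit process is \emph{trivial} if its paths are constant, that is, if $\Psi\equiv a\wedge b$.

\subsection{Possible limits}

\begin{theo}\label{th:FT}
Let $X$ be a diffusion on an open interval. For Lebesgue almost every $t_0$, the following holds. If $c_n\to0$ and the bivariate distributions of $M_n$ converge to those of a process which is continuous in probability, then the limit process is either trivial or distributed as $\xi_\gamma(\kappa\,\cdot)$ for some $\gamma\in\R$ and $\kappa>0$. In the second case,
\[
c_{[rn]}/c_n\to r^{\gamma-1},\qquad r>0.
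\]
If $X$ is stationary on $\R$, this holds for every $t_0$ and every positive sequence $c_n$.
\end{theo}

A non-trivial limit is therefore the Brown--Resnick process exactly when $c_n$ is slowly varying. The exceptional times cannot be removed: if $X(t)$ is the Ornstein--Uhlenbeck process evaluated at $t^3$, then $\xi_1(t^3)$ is a limit at $t_0=0$.

We need a convergence of types lemma for the time variable. For $\ell(t)=h+\kappa t$, write $(\Psi\circ\ell)(s,t;a,b)=\Psi(\ell(s),\ell(t);a,b)$.

\begin{lem}\label{lem:types}
Let $\ell_k(t)=h_k+\kappa_kt$ with $h_k\to h$ and $\kappa_k>0$. Suppose that $\Psi_k\to\Psi$ and $\Psi_k\circ\ell_k\to\Psi'$ locally uniformly, where $\Psi$ and $\Psi'$ belong to non-trivial limit processes. Then every limit point $\kappa$ of $(\kappa_k)$ in $[0,\infty]$ lies in $(0,\infty)$, and $\Psi'=\Psi\circ\ell$ with $\ell(t)=h+\kappa t$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:types}]
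If $\kappa<\infty$, local uniform convergence gives $\Psi'=\Psi\circ\ell$. Then $\kappa=0$ would make $\Psi'$ trivial. If $\kappa=\infty$, then $\ell_k^{-1}\to0$ locally uniformly along a subsequence, and $\Psi_k=(\Psi_k\circ\ell_k)\circ\ell_k^{-1}$ would have a trivial limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:FT}]
\emph{Step 1: the limit is stationary.} This is clear if $X$ is stationary. Otherwise the statement is local, so we may restrict $X$ to a compact interval and extend it to $\R$ by keeping it constant on both sides.

Let $E$ be the set of times $t$ at which some sequence $c_n(t)\to0$ gives a non-stationary limit process. Such a limit is non-trivial. Choose one such sequence for each $t\in E$, and denote the two-point functions by $\Psi_n^t$. By Theorem \ref{th:conv} they converge to some $\Psi^t$ in the space $C(\R^2\times[0,\infty)^2)$ with the locally uniform topology. For $O$ in a countable base of this space and $N\ge1$, let
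\[
E_{O,N}=\{t\in E:\ \Psi_n^t\in O\text{ for all }n\ge N\}.
\]
Apply Lebesgue's density theorem to the closures of these sets. Outside a null set, every $t_0\in E$ satisfies $\operatorname{dist}(t_0+r,E_{O,N})=o(|r|)$ as $r\to0$, for each $E_{O,N}$ containing $t_0$. We show that no $t_0\in E$ has this property, so that $E$ is null.

Suppose that $t_0$ has it, and fix $h\in\R$. Let $O$ be a basic neighbourhood of $\Psi=\Psi^{t_0}$, and choose $N$ with $t_0\in E_{O,N}$. There are $t_n\in E_{O,N}$ such that $h_n=(t_n-t_0)/c_n(t_0)\to h$. With $\ell_n(t)=h_n+t\,c_n(t_n)/c_n(t_0)$, we have
\[
\Psi_n^{t_0}\circ\ell_n=\Psi_n^{t_n}\in O,\qquad n\ge N.
\]
Let $O$ shrink to $\Psi$ and take a diagonal sequence. Lemma \ref{lem:types} gives $\Psi=\Psi\circ\ell$, with $\ell(t)=h+\kappa t$ for some $\kappa>0$. If $\kappa\ne1$, then $\ell$ or its inverse is a contraction, and iterating it shows that $\Psi$ is trivial. So $\kappa=1$. As $h$ is arbitrary and $\Psi$ determines the limit, the limit is stationary. This contradicts $t_0\in E$.

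\emph{Step 2: the limit is self-similar.} Let the limit be stationary and non-trivial. Fix $r>0$, and put $m=[rn]$ and $\kappa_n=c_m/c_n$. By the definition of the ranks,
\[
\Psi_n(\kappa_ns,\kappa_nt;a,b)=\frac nm\,\Psi_m\Big(s,t;\frac mna,\frac mnb\Big).
\]
By Lemma \ref{lem:types}, every limit point $\kappa_r$ of $(\kappa_n)$ is in $(0,\infty)$ and satisfies
\[
\Psi(\kappa_rs,\kappa_rt;a,b)=r^{-1}\Psi(s,t;ra,rb),\qquad\text{so that}\qquad G_\lambda(rx,ra)=r\,G_{\lambda/\kappa_r}(x,a).
\]
Since $G_1(a,a)>0$ for some $a$, this holds for all $a$. The limit is thus irreducible, and equals $\xi^\rho$ for some $\rho$ by Theorem \ref{th:stat}. Inserting the last identity in \eqref{eq:E} gives
\[
\rho(rB)=(r\kappa_r)^{-1}\rho(B)\qquad\text{for all Borel sets }B.
\]
So $\kappa_r$ is unique, and $r\mapsto r\kappa_r$ is multiplicative. It is also continuous, as one sees by integrating a test function. Hence $r\kappa_r=r^\gamma$ for some $\gamma\in\R$. The measure $v^\gamma\rho(dv)$ is then invariant under dilations, so it is a multiple of $dv/v$. We conclude by \eqref{eq:xi}.
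\end{proof}

\subsection{Domains of attraction}

Let $X$ be a stationary regular diffusion with stationary law $\pi$. Normalize its increasing scale function $S$ so that the generator is $\frac d{d\pi}\frac d{dS}$. For an equation $dX=b(X)\,dt+\sigma(X)\,dB$ with stationary density $p$, this means $S'=2/(\sigma^2p)$.

Recall that a distribution function $F$ is in the classical domain of attraction with index $\gamma$ if $F^n(a_nx+b_n)\to\exp(-(1+\gamma x)^{-1/\gamma})$ whenever $1+\gamma x>0$, for some $a_n>0$ and $b_n\in\R$. The case $\gamma=0$ is understood as a limit.

\begin{theo}\label{th:Gn}
Let $X$ be a stationary regular diffusion and $\gamma\in\R$. The following are equivalent:
\begin{enumerate}[i)]
\item for some $c_n>0$, the bivariate distributions of $M_n$ converge to those of $\xi_\gamma$;
\item the law of $S(X(0))$ is in the classical domain of attraction with index $\gamma$.
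\end{enumerate}
The admissible time scales are exactly those with $c_n\sim a_n/n$, where $a_n$ is the classical scaling constant for $S(X(0))$. For these, $M_n$ converges weakly to $\xi_\gamma$ on compact intervals, and the partial maxima and order statistics converge as in Section \ref{sec:conv}. If ii) fails for every $\gamma$, no time scale gives a non-trivial limit which is continuous in probability.
\end{theo}

\begin{proof}
Define $Q$ by $\PP[S(X(0))>Q(q)]=q$ for $0<q<1$. The process $X(c_n\,\cdot)$ has generator $c_n\frac d{d\pi}\frac d{dS}$. Passing to ranks gives
\[
\rho_n\big((x,y]\big)=\frac{Q(x/n)-Q(y/n)}{nc_n},\qquad0<x<y<n.
\]
By Theorems \ref{th:conv} and \ref{th:stat} and by \eqref{eq:xi}, condition i) holds with the sequence $c_n$ if and only if
\[
\frac{Q(x/n)-Q(1/n)}{nc_n}\to\frac{x^{-\gamma}-1}{\gamma},\qquad x>0.
\]
By Theorems 1.1.2 and 1.1.6 of \cite{dHF}, this is equivalent to ii) with $a_n\sim nc_n$. The remaining statements follow from Theorems \ref{th:conv} and \ref{th:FT}.
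\end{proof}

In particular, a stationary regular diffusion is attracted to the Brown--Resnick process if and only if $\PP[S(X(0))>x]$ is regularly varying with index $-1$. We close with three examples.

\begin{itemize}
\item For $dX=-X\,dt+\sqrt2\,dB$ we have $S'=1/\phi$ and $Q(1/n)\sim n/(2\log n)$. So $\gamma=1$ and $c_n\sim1/(2\log n)$, which is the result of \cite{BR} for the Ornstein--Uhlenbeck process.
\item Suppose that $p(x)\sim Cx^{-\alpha-1}$ and $\sigma^2(x)\sim C'x^\beta$ as $x\to\infty$, with $\alpha>0$ and $\beta\le\alpha+2$. Then $\gamma=1+(2-\beta)/\alpha$. The limit is max-stable only for $\beta=2$. For a constant diffusion coefficient, $c_n$ grows like $n^{2/\alpha}$ and the limit is built from Bessel processes of dimension $-\alpha$.
\item Suppose that the upper endpoint is $1$, and that $p(x)\sim C(1-x)^{\alpha-1}$ and $\sigma^2(x)\sim C'(1-x)^\beta$ there, with $\alpha>0$. Then $\gamma=1-(2-\beta)/\alpha$, and every real value occurs. Jacobi diffusions have $\gamma=1-1/\alpha$, and reflected Brownian motion on an interval has $\gamma=-1$.
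\end{itemize}

\end{document}
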